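\documentclass[conference,letterpaper]{IEEEtran}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{cite}

\newcommand{\absent}{\mathbb{U}^\text{abs}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\gen}[1]{\langle #1\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\begin{document}

\title{Optimal-Rate Characterisation for Almost All\\ Pliable-Index-Coding Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider pliable index coding with $m$ messages, where each receiver wants one new message. The optimal broadcast rate is known to be $m-L$ when the absent receivers form a \textit{perfectly $L$-nested} family. Let $\nu$ be the largest $L$ for which they merely \textit{contain} such a family. We prove that the optimal rate is exactly $m-\nu$ for a fraction of all problems that tends to one as $m\to\infty$. This holds over every finite field, with non-linear codes allowed, and the rate is $m-\lfloor\log_2m+\log_2\log_2\log_2m+o(1)\rfloor$. More generally, the rate is $m-\nu$ with high probability when receivers are absent independently with probability $p$, where $2^{-o(m)}\le p\le1-m^{-1/4}$. It is also $m-\nu$ for every problem with at most $5\cdot2^{\nu-1}-2$ absent receivers, and this number is sharp.
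\end{abstract}

\section{Introduction}

In index coding~\cite{baryossef}, a sender holding $m$ messages broadcasts to receivers that already know some of them. Brahma and Fragouli~\cite{brahma} introduced the \emph{pliable} version, in which a receiver accepts any message that it does not know. The least number of transmissions that serves all receivers is the optimal \textit{broadcast rate}. Liu and Tuninetti~\cite{liu} determined it for several complete-$S$ problems, where the presence of a receiver depends only on how many messages it knows.

Ong, Vellambi, and Kliewer~\cite{ovk} approached asymmetric problems through the receivers that are \textit{absent}. They showed that the rate is $m-L$ if the absent receivers are exactly the $2^L-1$ sets of a perfectly $L$-nested family~\cite[Thm.~4]{ovk}. With Sadeghi~\cite{izs,journal}, they later strengthened their decoding-chain lower bound. This settled truncated and slightly imperfect nested families, and all problems with at most four absent receivers. Sowjanya and Krishnan~\cite{sowjanya} gave a bound based on nested present receivers, and solved all problems with at most three present receivers.

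Each of these classes contains a vanishing fraction of the $2^{2^m-1}$ problems with $m$ messages. For random problems, the results that we know of give only the order of the rate. Song and Fragouli~\cite{song} showed that the best linear code for $n$ random receivers almost surely has length $\Theta(\log n)$, when $m$ is polynomially bounded in $n$.

This paper extends the perfectly nested theorem to almost all problems. Let $\nu$ be the largest $L$ such that some perfectly $L$-nested family is absent. The code of~\cite{ovk} then has length $m-\nu$. We show that, for almost all problems, no linear or non-linear code over any field is shorter, although about $2^{m-1}$ further receivers are absent. We also determine $\nu$ to within two consecutive values. Both results hold when each receiver is absent independently with probability $p$, for $2^{-o(m)}\le p\le1-m^{-1/4}$ (Theorem~\ref{thm:main}). In addition, we find exactly how many absent receivers are needed before the formula $m-\nu$ can fail (Theorem~\ref{thm:sharp}).

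A short code forces an intersection-closed family of receivers to be absent. We do not count all such families. We show instead that, in a random problem, each of them has a large subfamily with a short description. A union bound then limits the size of this subfamily until it must contain a perfectly nested family. Playing structure against counting in this way is in the spirit of Green's work on random Cayley graphs~\cite{green}.

\subsection{Problem Formulation}

We follow the model of~\cite{ovk}. Write $[i:j]=\{i,\dots,j\}$. Logarithms are to base two. The sender has messages $X_1,\dots,X_m\in\mathbb{F}_q$. Receiver $H\subsetneq[1:m]$ knows $X_H=(X_i:i\in H)$. A problem is specified by $m$ and the set $\mathbb{U}$ of present receivers. The other proper subsets of $[1:m]$ are \textit{absent}, and they form the set $\absent$.

A code of length $\ell\ge0$ is a map $\mathsf{E}:\mathbb{F}_q^m\to\mathbb{F}_q^\ell$ together with a \textit{decoding choice} $D(H)\in[1:m]\setminus H$ for each $H\in\mathbb{U}$, such that $X_{D(H)}$ is a function of $(\mathsf{E}(X_{[1:m]}),X_H)$. The least possible $\ell$ is the optimal broadcast rate $\beta_q$.

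\begin{definition}
Let $P_0,P_1,\dots,P_L$ partition $[1:m]$, with $P_1,\dots,P_L$ non-empty. As in~\cite{ovk}, the family
\[
\textstyle\big\{P_0\cup\bigcup_{i\in Q}P_i:\ Q\subsetneq[1:L]\big\}
\]
is called \textit{perfectly $L$-nested}. We denote by $\nu$ the largest $L$ such that $\absent$ contains such a family, with $\nu=0$ if $\absent=\emptyset$.
\end{definition}

Merging blocks into $P_0$ shows that $\absent$ contains a perfectly $L$-nested family for every $L\in[1:\nu]$.

In the \textit{random problem}, each proper subset of $[1:m]$ is absent independently with probability $p=p(m)$. We put
\[
\theta:=\log(1/p),\qquad a:=m/\theta,
\]
and assume that
\begin{equation}
m^{-1/4}\le\theta=o(m).\label{eq:range}
\end{equation}
As $\theta\ge1-p$, this covers $2^{-o(m)}\le p\le1-m^{-1/4}$. The case $p=1/2$ is the uniform distribution on all problems. We write ``w.h.p.'' for ``with probability tending to one as $m\to\infty$''.

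\section{Lower Bounds from Closure Systems}

The results in this section involve no randomness.

\subsection{A lower bound based on rank}

A \textit{closure system} is a family of subsets of $[1:m]$ that contains $[1:m]$ and is closed under intersection. We call it \textit{absent} if all its other members are in $\absent$. A set is \textit{spanning} if the only member containing it is $[1:m]$. The \textit{rank} of the system is the least size of a spanning set. Let $r$ be the largest rank of an absent closure system.

\begin{lemma}\label{lem:rank}
For every problem and every $q$,
\[
m-r\le\beta_q\le m-\nu .
\]
\end{lemma}

\begin{IEEEproof}
Fix a code of length $\ell$. Let $\mathcal{C}_D$ consist of the sets $C$ such that $D(H)\in C$ for every present $H\subseteq C$. This is a closure system, and it is absent because $D(H)\notin H$. So it has a spanning set $A$ with $|A|\le r$. The indices $i$ for which $X_i$ is a function of $(\mathsf{E}(X_{[1:m]}),X_A)$ form a member of $\mathcal{C}_D$ containing $A$. This member is $[1:m]$, and hence $q^{\ell+|A|}\ge q^m$.

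For achievability, use the code of~\cite{ovk} on an absent perfectly $\nu$-nested family. That is, send $X_{P_0}$ and, for each $i\ge1$, the $|P_i|-1$ sums of consecutive messages in $P_i$. The length is $m-\nu$. A receiver decodes a new message unless it knows all of $P_0$, and all or none of each $P_i$. Such receivers are absent.
\end{IEEEproof}

\begin{remark}\label{rem:chain}
The lower bound in Lemma~\ref{lem:rank} is a form of the decoding-chain bound of~\cite{izs,journal}. Their algorithm has to skip a message only when its chain is a member of $\mathcal{C}_D$, and it can take every skipped message from one smallest spanning set. Closure operators have also been used in network coding~\cite{gadouleau}. Our contribution is to show when $r=\nu$.
\end{remark}

\subsection{Frames}

For a family $\G$, let $\gen{\G}$ be the closure system of all intersections of its members, the empty intersection being $[1:m]$. Given $B\subseteq[1:m]$, we call $\partial F:=B\setminus F$ the \textit{gap} of a set $F$. The gap of an intersection is the union of the gaps.

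\begin{definition}
For $L\ge2$, an \textit{$L$-frame} is a pair $(B,\G)$, where $|B|=L$ and $\G$ is a non-empty family of subsets of $[1:m]$ whose gaps have size one or two. The \textit{type} of a message $y\in[1:m]$ is $\tau(y):=\{G\in\G:y\in G\}$. The message is \textit{covered} if, for every two-element set $e\subseteq B$, some $G\in\tau(y)$ has $\partial G\subseteq e$. The frame is \textit{full} if all messages are covered, and \textit{absent} if $\gen{\G}$ is absent.
\end{definition}

\begin{lemma}\label{lem:frame}
If $r\ge L\ge2$, then there is an absent full $L$-frame.
\end{lemma}

\begin{IEEEproof}
Take an absent closure system of rank $r$, a spanning set $A$ of size $r$, and $B\subseteq A$ of size $L$. Let $\G$ consist of the members $G\ne[1:m]$ with $A\setminus B\subseteq G$ and $|\partial G|\le2$. Their gaps are non-empty, as $A$ is spanning. For any $y$ and any two-element $e\subseteq B$, the set $(A\setminus e)\cup\{y\}$ is too small to be spanning. So it lies in a member of $\G$, and $y$ is covered.
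\end{IEEEproof}

For a message $y$ in a frame, define
\[
R(y):=\{i\in B:\text{no $G\in\tau(y)$ has $\partial G=\{i\}$}\}.
\]
The \textit{label} $\rho(y)$ is the set of the two smallest elements of $R(y)$, or $R(y)$ itself if $|R(y)|\le1$. For $I\subseteq B$, define
\[
\textstyle Z(I,y):=\bigcap\{G\in\tau(y):\partial G\subseteq I\}\in\gen{\G}.
\]

\begin{lemma}\label{lem:Z}
Let $y$ be covered, $\rho(y)\subseteq I\subseteq B$, and $Z=Z(I,y)$.
\begin{enumerate}
\item We have $y\in Z$. If $G\in\G$ and $\partial G\subseteq I$, then $y\in G$ if and only if $Z\subseteq G$.
\item We have $I\setminus\rho(y)\subseteq\partial Z\subseteq I$. If $|\rho(y)|\ne1$, then $\partial Z=I$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Part~1 and the inclusions $I\setminus R(y)\subseteq\partial Z\subseteq I$ follow from the definitions. This settles the case $|R(y)|\le1$. Otherwise, take any $i\in I\cap R(y)$, and choose $j\in\rho(y)\setminus\{i\}$. Some $G\in\tau(y)$ has $\partial G\subseteq\{i,j\}$. Since $i,j\in R(y)$, this gap equals $\{i,j\}\subseteq I$. Hence $i\in\partial Z$.
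\end{IEEEproof}

\subsection{Frames without a perfectly nested family}

\begin{lemma}\label{lem:stability}
If $(B,\G)$ is a full $L$-frame, then $\gen{\G}$ contains a perfectly $L$-nested family or $|\gen{\G}|\ge\frac54\,2^L$.
\end{lemma}

\begin{IEEEproof}
Let $i\in B$, and take $j\in B\setminus\{i\}$. As $j$ is covered, some $G_i\in\G$ contains $j$ and has its gap inside $\{i,j\}$. So $\partial G_i=\{i\}$. For $J\subseteq B$, the set $G_J:=\bigcap_{i\in J}G_i$ has gap $J$. This gives $2^L$ distinct members of $\gen{\G}$. If the complements of the $G_i$ are pairwise disjoint, then they serve as $P_1,\dots,P_L$, and the sets $G_J$ with $J\ne\emptyset$ are perfectly $L$-nested.

Otherwise, there is a $y$ for which $T:=\{i\in B:y\notin G_i\}$ has at least two elements. As $R(y)\subseteq T$, we can choose a two-element set $e$ with $\rho(y)\subseteq e\subseteq T$. Consider the $2^{L-2}$ sets $Z=Z(I,y)$ with $e\subseteq I\subseteq B$. By Lemma~\ref{lem:Z}, $\partial Z\cup e=I$, so they are distinct. By the same lemma, each contains $y$ and has a gap that meets $e$. Any $G_J$ whose gap meets $e$ omits $y$. So these are $2^{L-2}$ further members.
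\end{IEEEproof}

\subsection{Bounding the number of types}

We call $F\in\gen{\G}$ \textit{deep} if $|\partial F|\ge L/2-1$. We will use two standard inequalities. Harris's inequality~\cite{harris} says that two increasing events for a uniformly random subset of a finite set are non-negatively correlated. Shearer's inequality~\cite{shearer} concerns the entropy $\mathsf{H}$ of a random vector $\xi$. If an independent random set $S$ contains each coordinate with probability at least $\mu$, then $\mathbb{E}_S\,\mathsf{H}(\xi_S)\ge\mu\,\mathsf{H}(\xi)$.

\begin{lemma}\label{lem:types}
Let $(B,\G)$ be an $L$-frame such that $\gen{\G}$ has at most $\kappa2^{L-3}$ deep members. Then the covered messages have at most $(L+1+\kappa)\kappa^4$ different types.
\end{lemma}

\begin{IEEEproof}
Choose one covered message of each type. Let $Y_\rho$ be the set of chosen messages with label $\rho$, and consider only labels with $Y_\rho\ne\emptyset$. Put
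\[
\mathcal{I}_\rho:=\{I:\rho\subseteq I\subseteq B,\ |I\setminus\rho|\ge|B\setminus\rho|/2\}.
\]
Then $|\mathcal{I}_\rho|\ge2^{L-3}$. By Lemma~\ref{lem:Z}, $Z(I,y)$ is deep for all $I\in\mathcal{I}_\rho$ and $y\in Y_\rho$.

We first bound $|Y_\rho|$. Let $z(I)$ be the number of distinct sets $Z(I,y)$ with $y\in Y_\rho$. Different $I\in\mathcal{I}_\rho$ give different sets, as $I=\partial Z(I,y)\cup\rho$. So $\mathbb{E}\,z(I)\le\kappa$ when $I$ is uniform on $\mathcal{I}_\rho$.

Let $y$ be uniform on $Y_\rho$ and independent of $I$, and let $\xi_G$ be the indicator of $y\in G$. Then $\xi=(\xi_G:G\in\G)$ has entropy $\log|Y_\rho|$. By Harris's inequality on the subsets of $B\setminus\rho$, the set $S(I):=\{G\in\G:\partial G\subseteq I\}$ contains each $G$ with probability at least $1/4$. By part~1 of Lemma~\ref{lem:Z}, $\xi_{S(I)}$ takes at most $z(I)$ values for each fixed $I$. Shearer's and Jensen's inequalities now give
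\[
\tfrac14\log|Y_\rho|\le\mathbb{E}\log z(I)\le\log\kappa .
\]
Hence $|Y_\rho|\le\kappa^4$.

We next count the labels. At most $L+1$ have size below two. Suppose that $|\rho|=2$, $y\in Y_\rho$, and $I\in\mathcal{I}_\rho$. The set $Z(I,y)$ determines $I$, which is its gap. By part~1 of Lemma~\ref{lem:Z}, it then determines $R(y)\cap I$, whose two smallest elements form $\rho$. So different two-element labels yield disjoint collections of at least $2^{L-3}$ deep members. There are therefore at most $\kappa$ such labels.
\end{IEEEproof}

\subsection{A short description of the deep members}

Listing $t$ sets takes $tm$ bits. The next lemma can reduce this cost when only their deep intersections are needed.

\begin{lemma}\label{lem:describe}
Fix $L\ge3$, $t$, and $N$, and put $u:=\lceil3N2^{-L/4}\rceil$. Let $(B,\G)$ range over all $L$-frames with $|\G|\le t$ and $|\gen{\G}|\le N$. Then the family of deep members of $\gen{\G}$ takes at most $2^d$ values, where
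\[
d=2m+L^2m\log u+t(u+2\log L).
\]
\end{lemma}

\begin{IEEEproof}
Let $Y$ be the union of the deep members. For $e\subseteq B$ of size one or two, put $\tau_e(y):=\{G\in\tau(y):\partial G=e\}$. We claim that $\tau_e$ takes at most $u$ values on $Y$.

Let $y$ lie in a deep member $F$. The gaps of the members of $\tau(y)$ cover $\partial F$. Choose a minimal subfamily $G_1,\dots,G_s$ of $\tau(y)$ whose gaps cover $\partial F\setminus e$. Since $|\partial F\setminus e|\ge L/2-3$, we have $s\ge L/4-3/2$. By minimality, each $\partial G_k$ has an element that lies neither in $e$ nor in another chosen gap. So the $2^s$ sets
\[
\textstyle W=\big(\bigcap\tau_e(y)\big)\cap\bigcap_{k\in K}G_k,\qquad K\subseteq[1:s],
\]
have distinct gaps. Each $W$ contains $y$, and therefore
\[
\tau_e(y)=\{G\in\G:\partial G=e,\ W\subseteq G\}.
\]
Thus different values of $\tau_e$ on $Y$ yield disjoint collections of at least $2^{L/4-3/2}$ members of $\gen{\G}$. The claim follows.

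We now record the following data.
\begin{itemize}
\item The sets $B$ and $Y$.
\item For each of the at most $L^2$ sets $e$, a map $Y\to[1:u]$ that numbers the values of $\tau_e$.
\item For each $G$ in a list of $\G$ of length $t$, with repetitions if needed, its gap $e$ and the subset of $[1:u]$ numbering the values of $\tau_e$ that contain $G$.
\end{itemize}
There are at most $2^d$ records. A record determines $\partial G$ and $G\cap Y$ for every $G$. The gaps tell us which subfamilies of $\G$ have a deep intersection. These subfamilies are non-empty, and their intersections lie in $Y$. So the deep members can be computed from the sets $G\cap Y$.
\end{IEEEproof}

\section{Randomly Absent Receivers}

Throughout this section, we consider the random problem under~\eqref{eq:range}. We let $L=L(m)$ be an integer with
\begin{equation}
L\to\infty,\qquad L=O(\log m),\label{eq:L}
\end{equation}
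and we take $m$ to be sufficiently large.

\subsection{The threshold for perfectly nested families}

\begin{lemma}\label{lem:threshold}
Fix $\delta\in(0,1)$.
\begin{enumerate}
\item If $2^L\ge(1+\delta)a\log L$, then w.h.p.\ $\nu<L$.
\item If $2^L\le(1-\delta)a\log L$, then w.h.p.\ $\nu\ge L$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
The expected number of absent perfectly $L$-nested families is at most $(L+1)^m2^{-\theta(2^L-1)}$. In part~1, this tends to zero.

For part~2, let $\Phi$ be the set of maps $f:[1:m]\to[0:L]$ whose fibres all have size at least $(1-\delta/2)m/(L+1)$. By Chebyshev's inequality and $L^2=o(m)$, $\Phi$ contains at least half of all maps. Each $f\in\Phi$ defines a perfectly $L$-nested family $\mathcal{F}_f$, with $P_i=f^{-1}(i)$. Let $V$ count the $f\in\Phi$ with $\mathcal{F}_f\subseteq\absent$. For independent uniform $f,g\in\Phi$,
\begin{equation}
\mathbb{E}[V^2]/(\mathbb{E}V)^2=\mathbb{E}_{f,g}\,2^{\theta|\mathcal{F}_f\cap\mathcal{F}_g|}.\label{eq:moment}
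\end{equation}

The complements of the members of $\mathcal{F}_f\cap\mathcal{F}_g$, together with $\emptyset$, are closed under union and difference. So they are the unions of $j$ disjoint non-empty sets, for some $j\in[0:L]$, and $|\mathcal{F}_f\cap\mathcal{F}_g|=2^j-1$. If $j\ge1$, then there are partitions $(J_0,\dots,J_j)$ and $(J'_0,\dots,J'_j)$ of $[0:L]$ into non-empty parts, with $0\in J_0\cap J_0'$, such that
\begin{equation}
f^{-1}(J_k)=g^{-1}(J'_k)\quad\text{for all }k\in[0:j].\label{eq:common}
\end{equation}
For each $j$, there are at most $(L+1)^{2L}$ such pairs of partitions.

Fix $f$ and the partitions. Put $x_k=|J_k|/(L+1)$ and $x'_k=|J'_k|/(L+1)$. The probability that $g$ satisfies~\eqref{eq:common} is at most
\[
\textstyle2\prod_k(x_k')^{(1-\delta/2)mx_k}\le2\cdot2^{-(1-\delta/2)m\mathsf{H}(x)},
\]
by the non-negativity of relative entropy. Entropy is concave, so its minimum over probability vectors with all $x_k\ge1/(L+1)$ is attained when $j$ coordinates equal $1/(L+1)$. Hence
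\[
\mathsf{H}(x)\ge j\log(L+1)/(L+1).
\]
By convexity of $2^j$ in $j$, we also have
\[
\theta(2^j-1)\le(j/L)\,\theta2^L\le(1-\delta)jm(\log L)/L.
\]
It follows that~\eqref{eq:moment} is at most
\[
1+2(L+1)^{2L}\sum_{j=1}^L2^{-\delta jm(\log L)/(4L)}=1+o(1).
\]
By Chebyshev's inequality, $V>0$ w.h.p.
\end{IEEEproof}

\subsection{Ruling out other closure systems}

The next lemma already applies below the threshold in Lemma~\ref{lem:threshold}. This overlap is what will give the exact rate.

\begin{lemma}\label{lem:converse}
If $2^L\ge0.9\,a\log L$, then w.h.p.\ $r\ge L$ implies $\nu\ge L$.
\end{lemma}

\begin{IEEEproof}
We use the union bound in the following form. Given a fixed list of at most $2^d$ families, with probability at least $1-2^{-m}$, every listed family contained in $\absent$ has fewer than $(d+m)/\theta$ members.

Note that $1\le a\le2^L$. By~\eqref{eq:range}, $\theta^{-5}\le m/\theta\le2^L$, and so
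\begin{equation}
a\le m2^{L/5}.\label{eq:a}
\end{equation}
Put $t=L^{18}$, $n_1=L^{16}$, and $n_2=2\cdot152^4L$. Call an $L$-frame $(B,\G)$ \textit{small} if $|\G|\le t$. We claim that w.h.p.\ every small absent $L$-frame has these properties:
\begin{itemize}
\item[\textsf{(a)}] $|\gen{\G}|\le2ta$.
\item[\textsf{(b)}] $\gen{\G}$ has at most $2L^32^L$ deep members.
\item[\textsf{(c)}] For $n\in\{n_1,n_2\}$, if the messages have at most $n$ types, then $|\gen{\G}|\le a(\log n+3)$.
\end{itemize}

For \textsf{(a)}, there are at most $2^{tm}$ choices of $\G$. So the union bound gives $|\gen{\G}|-1<(t+1)a$.

For \textsf{(b)}, property \textsf{(a)} allows us to use Lemma~\ref{lem:describe} with $N=2ta$. From $a\le2^L$ we get $\log u\le L$. From~\eqref{eq:L} and~\eqref{eq:a} we get
\[
t(u+2\log L)\le6t^22^{-L/20}m+t(1+2\log L)=o(m).
\]
Hence $d+m\le2L^3m$, and the union bound leaves at most $2L^3a\le2L^32^L$ deep members.

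For \textsf{(c)}, $\G$ is determined by a map $[1:m]\to[1:n]$ and a list of $t$ subsets of $[1:n]$. So we may take $d=m\log n+nt$, where $nt\le L^{34}\le m$. This gives $|\gen{\G}|-1<a(\log n+2)$, and the claim is proved.

Now assume these properties, and let $r\ge L$. By Lemma~\ref{lem:frame}, there is an absent full $L$-frame $(B,\G)$, which need not be small.

\underline{Step 1:} \textit{The frame has fewer than $n_1$ types.} Otherwise, take a set $Y$ of $n_1$ messages with distinct types. At most $n_1-1$ members of $\G$ suffice to keep these types distinct, since each member can be chosen to split a class of messages not yet distinguished. A further $\binom L2n_1$ members suffice to keep all of $Y$ covered. Together, they form a small absent $L$-frame. By \textsf{(b)}, Lemma~\ref{lem:types} applies to it with $\kappa=16L^3$. So its covered messages have $O(L^{15})$ types, which contradicts $n_1=L^{16}$.

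\underline{Step 2:} \textit{There is a small absent full $L$-frame with at most $n_2$ types.} For each type $\tau(y)$ and each two-element $e\subseteq B$, retain one $G\in\tau(y)$ with $\partial G\subseteq e$. The retained family $\G'$ gives a small absent full $L$-frame with at most $n_1$ types. By \textsf{(c)},
\[
|\gen{\G'}|\le17a\log L\le19\cdot2^L=152\cdot2^{L-3}.
\]
By Lemma~\ref{lem:types}, $(B,\G')$ has at most $(L+153)152^4\le n_2$ types.

\underline{Step 3:} \textit{This frame yields a perfectly $L$-nested family.} We apply \textsf{(c)} again. As $\log n_2=\log L+O(1)$,
\[
|\gen{\G'}|\le1.1\,a\log L\le\tfrac{11}9\,2^L<\tfrac54\,2^L.
\]
By Lemma~\ref{lem:stability}, $\gen{\G'}$ contains a perfectly $L$-nested family. That family is absent, so $\nu\ge L$.
\end{IEEEproof}

\section{Results on Optimal Broadcast Rates}

We can now prove our main result.

\begin{theorem}\label{thm:main}
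Let each receiver be absent independently with probability $p$, where $m^{-1/4}\le\log(1/p)=o(m)$. Put
\[
a=m/\log(1/p),\qquad\lambda=\log a+\log\log\log a,
\]
and fix $\epsilon>0$. Then w.h.p.,
\[
\beta_q=m-\nu\quad\text{for all $q$ simultaneously},
\]
and $\lfloor\lambda-\epsilon\rfloor\le\nu\le\lfloor\lambda+\epsilon\rfloor$.
\end{theorem}

\begin{IEEEproof}
We may assume that $\epsilon\le0.1$. We have $a\to\infty$ and $a\le m^{5/4}$. So every integer $L=\lambda+O(1)$ satisfies~\eqref{eq:L}, and
\begin{equation}
2^L=(1+o(1))\,2^{L-\lambda}\,a\log L.\label{eq:lambda}
\end{equation}
Let $L_0=\lfloor\lambda-\epsilon\rfloor$. Applying Lemma~\ref{lem:threshold} to $L_0$ and to $\lfloor\lambda+\epsilon\rfloor+1$, we find that w.h.p.
\[
L_0\le\nu\le\lfloor\lambda+\epsilon\rfloor\le L_0+1.
\]
Since $L_0+1>\lambda-0.1$ and $2^{-0.1}>0.9$, \eqref{eq:lambda} shows that Lemma~\ref{lem:converse} applies to both $L_0+1$ and $L_0+2$. W.h.p., one of these is $\nu+1$, and then $r\ge\nu+1$ would imply $\nu\ge\nu+1$. Hence $r\le\nu$ w.h.p. This event does not involve $q$, and Lemma~\ref{lem:rank} completes the proof.
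\end{IEEEproof}

Taking $p=1/2$, we obtain the following.

\begin{corollary}\label{cor:all}
As $m\to\infty$, all but a vanishing fraction of the $2^{2^m-1}$ problems with $m$ messages satisfy, for every $q$,
\[
\beta_q=m-\nu=m-\lfloor\log m+\log\log\log m+o(1)\rfloor .
\]
\end{corollary}

\begin{remark}
By Remark~\ref{rem:chain}, the decoding-chain bound of~\cite{izs,journal} is tight for almost all problems. The explicit bound of~\cite{ovk}, which is $m$ minus the length of the longest chain of absent receivers, is far from tight. For $p=1/2$, a set missing $k$ messages has an absent one-message extension with probability $1-2^{-k}$ when $k\ge2$. So a greedy chain w.h.p.\ reaches length $m-\log m$, and that bound is at most $\log m$.
\end{remark}

\begin{remark}
Theorem~\ref{thm:main} makes no claim outside the range~\eqref{eq:range}. In particular, it does not cover random problems with only polynomially many present receivers.
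\end{remark}

Our second result holds for every $m$ and needs no randomness.

\begin{theorem}\label{thm:sharp}
If $\nu\ge1$ and $|\absent|\le5\cdot2^{\nu-1}-2$, then $\beta_q=m-\nu$ for every $q$.
\end{theorem}

\begin{IEEEproof}
Suppose that $r\ge\nu+1$. Lemma~\ref{lem:frame} gives an absent full $(\nu+1)$-frame $(B,\G)$. By the definition of $\nu$, $\gen{\G}$ contains no perfectly $(\nu+1)$-nested family. So Lemma~\ref{lem:stability} gives $|\absent|\ge|\gen{\G}|-1\ge5\cdot2^{\nu-1}-1$, a contradiction. Hence $r\le\nu$, and Lemma~\ref{lem:rank} applies.
\end{IEEEproof}

If $\nu=0$, then no receiver is absent, $r=0$, and again $\beta_q=m-\nu$. The perfectly nested theorem~\cite[Thm.~4]{ovk} is the case $|\absent|=2^\nu-1$ of Theorem~\ref{thm:sharp}. The following example shows that the bound on $|\absent|$ cannot be raised for any $\nu\ge1$. It also shows that Corollary~\ref{cor:all} must allow exceptions to $\beta_q=m-\nu$.

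\begin{example}
Let $L\ge1$ and $m\ge L+2$. Let the absent receivers be the proper subsets $H$ of $[1:m]$ that contain every $i>L+2$ and have $|H\cap\{1,2,3\}|\ne2$. There are $5\cdot2^{L-1}-1$ of them.

In an absent perfectly nested family, each block $P_i$ with $i\ge1$ is the complement of an absent receiver. It therefore lies in $[1:L+2]$, and it contains either none or at least two of $1,2,3$. So there are at most $L$ such blocks. The blocks $\{1,2,3\},\{4\},\dots,\{L+2\}$ show that $\nu=L$.

Sending $X_1+X_2+X_3$, and every $X_i$ with $i>L+2$, satisfies all present receivers. Hence $\beta_q\le m-\nu-1$.
\end{example}

\end{document}
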